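\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}

\title{Robust data collection does need to know the corruption level.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust estimator can be freed from knowing the corruption level by rerunning it on the same data with several guesses.
Often, however, the guess also determines which data are collected.
This note finds the worst-case price of not knowing the level at that stage, up to constant factors.
With $K$ guesses, the tolerated corruption drops by a factor $K$, even for sequential algorithms with unlimited queries.
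Under $\varepsilon$-local privacy with $\varepsilon\le1$ it drops by only $\sqrt K$, and one formula gives the price for every $\varepsilon$.
The private bound comes from a puzzle about answering many polls with one message, whose solution merges arbitrary private protocols as black boxes.
For optimization from function values and for private density estimation, an integral test decides exactly which error rates are attainable without knowing the level.
\end{abstract}

\section{Motivation}

Data are first collected and then analyzed.
Since Huber~\cite{Hub64}, robust statistics has mostly addressed the second step.
A typical algorithm is handed a sample whose corrupt fraction is $\alpha$, along with a bound $\beta\ge\alpha$, and its error grows with $\beta$.

Jain, Orlitsky, and Ravindrakumar~\cite{JOR22} showed that the bound can be dispensed with.
They run the algorithm for a geometric sequence of guesses $\beta$ and reconcile the outputs through their AirTag puzzle, losing only a constant factor.
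The technique is a form of Lepski's method~\cite{Lep90}, see also~\cite{DL19,DM20}, and it presumes that all runs can use the same data.

Yet $\beta$ often enters earlier.
To minimize a smooth strongly convex function from noisy evaluations, one compares its values at points about $\sqrt\beta$ apart, and locates the minimizer to within $\cO(\sqrt\beta)$.
To learn a Lipschitz density under $\varepsilon$-local privacy, $\varepsilon\le1$, one asks users about a histogram with $(\varepsilon/\beta)^{2/3}$ bins, and achieves TV distance $\cO((\beta/\varepsilon)^{2/3})$.
In both cases different guesses call for different questions.
They compete for the same queries, and the adversary can spend its whole budget on one of them.

What does it cost, then, not to know $\alpha$ while the data are being collected?

Suppose that for $j=1,\dots,K$, an algorithm designed for level $\beta_j$ achieves error $r_j$.
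We want one algorithm that, for every $j$, has error $\cO(r_j)$ whenever $\alpha\le t_j$.
The table shows which ratios $a_j=t_j/\beta_j$ can always be achieved.
Its last column is the \emph{price} $1/a_j$ when all ratios are equal.
Each condition is sufficient for every problem of its kind, and necessary for some, up to constant factors.

\begin{center}
\begin{tabular}{lll}
\toprule
Data & Achievable ratios & Price\\
\midrule
given in advance~\cite{JOR22} & $\max_j a_j\lesssim1$ & $1$\\
arbitrary queries & $\sum_j a_j\lesssim1$ & $K$\\
$\varepsilon$-private, $\varepsilon\le1$ & $\sum_j a_j^2\lesssim1$ & $\sqrt K$\\
$\varepsilon$-private, any $\varepsilon$ & $\sum_j a_j\log(1+e^\varepsilon a_j)\lesssim1+\varepsilon$ & from $\sqrt K$ to $K$\\
\bottomrule
\end{tabular}
\end{center}

The second row is achieved by splitting the queries among the guesses.
That idea is standard, and our contribution is that nothing beats it, already in the optimization example.
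The private rows require a different method, in which every user serves all the guesses at once.

For the two examples the answer is complete.
An error rate $g(\alpha)$ is attainable without knowing $\alpha$ if and only if
\[
\int_0^1\frac{d\alpha}{g(\alpha)^2}<\infty\quad\text{for optimization,}
\qquad
\int_0^1\frac{\alpha\,d\alpha}{g(\alpha)^3}<\infty\quad\text{for private densities.}
\]
Thus $\sqrt{\alpha\log(1/\alpha)}$ and $\alpha^{2/3}\log^{1/3}(1/\alpha)$ are unattainable, and both become attainable when multiplied by $\log\log(1/\alpha)$.
In the density problem, splitting the users would leave the logarithm with exponent $2/3$.

Unknown corruption has been studied extensively in online learning.
The algorithm of~\cite{LMP18} runs one copy for each guess, and~\cite{BLKS21,KHL23,Zuo23} prove lower bounds for unknown budgets.
Those bounds concern cumulative loss, which charges for exploration, whereas here only the final error counts.
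For best-arm identification,~\cite{ZCT21} bounds the final error with a logarithmic overhead.
Our lower bounds add up the queries that each guess requires, much as~\cite{CL16} does for uncorrupted bandits of unknown difficulty.
Confidence sets also pay for an unknown level~\cite{LG24,DGKL26}, for a different reason that applies even to data given in advance.

Manipulation of locally private messages was studied in~\cite{CSU21,ASZ21}, where the error for distributions on $k$ symbols and $\varepsilon\le1$ was shown to be $\tilde\Theta(\alpha\sqrt k/\varepsilon)$ in large samples.
The channels used there do not depend on $\alpha$, so our question does not arise.
Private density estimation with corruption that precedes privatization is treated in~\cite{LBY22}.
We know of no earlier tight bound on the price of an unknown level for either of our examples, or for private protocols in general.

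Section~\ref{sec:puzzle} poses and solves the puzzle behind the private rows.
Section~\ref{sec:app} derives the table and the integral tests, and Section~\ref{sec:lim} describes when the price disappears and what remains open.

\section{Pollsters}\label{sec:puzzle}

A respondent holds a secret $z$.
A questionnaire is a channel $Q(y|z)$ with a finite output alphabet.
It is \emph{$\varepsilon$-private}, for $\varepsilon>0$, if $Q(y|z)\le e^\varepsilon Q(y|z')$ for all $y,z,z'$.

The respondent meets $K$ pollsters with $\varepsilon$-private questionnaires $Q_1,\dots,Q_K$.
She agrees to publish one vector $(y_1,\dots,y_K)$, provided that the vector as a whole is $\varepsilon$-private.
Pollster $j$ receives \emph{share} $a_j\in[0,1]$ if $y_j$ is distributed as
\[
a_jQ_j(\cdot|z)+(1-a_j)\nu_j,
\]
for some distribution $\nu_j$ that does not depend on $z$.
By drawing lots, answering the winner, and giving noise to the rest, she can provide any shares that sum to one.
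Can she be more generous?

She can.
With natural logarithms, let
\[
m:=1+e^\varepsilon,\qquad
\tau:=\frac{e^\varepsilon-1}{e^\varepsilon+1},\qquad
L(a):=\sum_j a_j\frac{\log(1+ma_j)}{\log m}.
\]
The \emph{load} $L$ is convex and increasing on nonnegative vectors, and $L(\lambda a)\le\max\{\lambda,\lambda^2\}L(a)$ for $\lambda\ge0$.
For $\varepsilon\le1$ and $a\in[0,1]^K$ it is $\Theta(\sum_j a_j^2)$, and as $\varepsilon\to\infty$ it tends to $\sum_j a_j$.
We show that, up to constant factors, the shares she can always provide are those of load at most one.

Equal shares of order $1/\sqrt K$ for $K$ bits are familiar from random access codes~\cite{ALMO08} and the hypercube mechanism of~\cite{DJW18}.
Closely related are the composition theorem for randomized response in~\cite{BNS18} and the joint measurability of noisy binary quantum measurements~\cite{BN18}.
The solution below covers all channels, unequal shares, and every $\varepsilon$.
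It uses a truncated Riesz product, a classical way of prescribing linear coefficients, and represents each channel by a reference sample and one bit, as in~\cite{BS15}.

Fix $a$ with $L(a)\le1$, which implies that every $a_j\le1$.
Let $J:=\{j:a_j\ge m^{-1/2}\}$.
For $h\in\{0,1\}^K$ define
\[
R(h):=\prod_{j\notin J}\Big(1+\frac{a_j}4(mh_j-1)\Big),
\qquad
W(h):=\frac14\sum_{j\in J}a_jh_j+\frac12\min\Big\{1,\frac{R(h)}{3m}\Big\}.
\]
Let the $h_j$ be independent with mean $1/m$, and let $I_j:=\E[W|h_j=1]-\E[W|h_j=0]$.

\begin{Lemma}\label{lem:W}
$0\le W\le1$, $\E W\le1/m$, and $I_j\ge a_j/48$ for all $j$.
\end{Lemma}
\begin{proof}
Each $j\in J$ contributes at least $a_j/2$ to the load, hence $\sum_{j\in J}a_j\le2$.
The factors of $R$ are positive and independent, with mean one.
The first two claims follow, and $I_j=a_j/4$ for $j\in J$.

Now fix $j\notin J$, and let $R'$ be $R$ without its $j$th factor.
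That factor is at most $1+\sqrt m/4\le\sqrt m$, since $m\ge2$.
Hence when $R'\le3\sqrt m$ there is no truncation, and raising $h_j$ from 0 to 1 raises $W$ by $a_jR'/24$.
Raising $h_j$ never lowers $W$, so
\[
I_j\ge\frac{a_j}{24}\,\E\big[R'\,\mathbf 1\{R'\le3\sqrt m\}\big].
\]
A factor $\rho=1-b+bmh_i$, with $b=a_i/4$, has $\E\log\rho\le0$ by Jensen's inequality, and therefore
\[
\E[\rho\log\rho]=(1-b)\E\log\rho+b\log(1-b+bm)\le b\log(1+mb).
\]
Summing over the factors gives $\E[R'\log R']\le\frac14\log m$.
Since $v\log v\ge-1/e$,
\[
\E\big[R'\,\mathbf 1\{R'>3\sqrt m\}\big]
\le\frac{\E[R'(\log R')_+]}{\log(3\sqrt m)}
\le\frac{\frac14\log m+1/e}{\frac12\log m+\log3}\le\frac12.
\]
As $\E R'=1$, the last claim follows.
\end{proof}

To turn $W$ into a channel, fix any secret $z_0$, let $\nu_j:=Q_j(\cdot|z_0)$, and discard outputs of probability zero.
By privacy,
\[
u_j(y|z):=\frac{Q_j(y|z)/\nu_j(y)-e^{-\varepsilon}}{e^\varepsilon-e^{-\varepsilon}}
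\]
lies in $[0,1]$, and for every $z$ its average under $\nu_j$ is $1/m$.
Extend $W$ multilinearly to $[0,1]^K$, where it still takes values in $[0,1]$, and define
\[
Q(y_1,\dots,y_K|z):=\frac{1+(e^\varepsilon-1)\,W\big(u_1(y_1|z),\dots,u_K(y_K|z)\big)}{1+(e^\varepsilon-1)\E W}\ \prod_j\nu_j(y_j).
\]

\begin{Lemma}\label{lem:share}
$Q$ is an $\varepsilon$-private channel.
It gives pollster $j$ a share $\lambda_j\ge a_j/96$ that depends only on $a$ and $\varepsilon$.
\end{Lemma}
\begin{proof}
Let $D$ be the denominator.
By multilinearity, averaging over $y_i\sim\nu_i$ replaces $u_i$ by $1/m$.
Averaging over all coordinates shows that $Q(\cdot|z)$ sums to one.
The numerator lies in $[1,e^\varepsilon]$, so $Q$ is $\varepsilon$-private.

Averaging over all coordinates but $j$ turns $W$ into
\[
\E W+I_j\Big(u_j-\frac1m\Big)=\E W+I_j\,\frac{Q_j/\nu_j-1}{e^\varepsilon-e^{-\varepsilon}}.
\]
The $j$th marginal is therefore $\nu_j+\lambda_j(Q_j-\nu_j)$, with $\lambda_j=I_j/((1+e^{-\varepsilon})D)\le1$.
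Finally, $\E W\le1/m$ gives $D\le2/(1+e^{-\varepsilon})$, so $\lambda_j\ge I_j/2$.
\end{proof}

For the converse, let $k$ be an even integer with $m\le k\le2m$, and let the secret $Z$ be uniform on $[k]^K$.
Pass it through any $\varepsilon$-private channel, with output $Y$.
Let $\pi_j$ be the posterior distribution of $Z_j$ given $Y$, let $U$ be the uniform distribution on $[k]$, and set $s_j:=\E\|\pi_j-U\|_2$.

\begin{Lemma}\label{lem:post}
$L(s/\tau)\le12$.
\end{Lemma}
\begin{proof}
Let
\[
\Lambda(v):=(1+v)\log(1+v)-v=\int_0^v\log(1+w)\,dw=v^2\int_0^1\frac{1-w}{1+wv}\,dw.
\]
The last form shows that $\Lambda(v)/v^2$ decreases on $[-1,\infty)$.
The middle form and concavity give $\Lambda(v)\ge\frac v2\log(1+v)$ for $v\ge0$.
If $\|\pi-U\|_2=b$, the numbers $v_i=k\pi(i)-1$ are at most $kb$ and their squares sum to $(kb)^2$.
Hence
\[
\mathrm{KL}(\pi\|U)=\frac1k\sum_i\Lambda(v_i)\ge\frac{\Lambda(kb)}k\ge\frac b2\log(1+mb).
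\]
By Jensen's inequality and the independence of the $Z_j$,
\[
\tfrac12L(s)\log m\le\sum_jI(Z_j;Y)\le I(Z;Y).
\]
Any two rows of the channel are within TV distance $\tau$ and have log-ratio at most $\varepsilon$ in absolute value.
Their KL divergence, and by convexity also $I(Z;Y)$, is thus at most $2\varepsilon\tau$.
So $L(s/\tau)\le L(s)/\tau^2\le4\varepsilon/(\tau\log m)$.
To conclude, $\varepsilon/\tau\le2+\varepsilon\le3\log m$, because $\log m\ge\log2+\varepsilon/2$.
\end{proof}

Recall that $k$-ary \emph{randomized response} reports its input with probability $(e^\varepsilon-1)/(e^\varepsilon+k-1)\ge\tau/3$, and otherwise reports a uniform symbol.
It is $\varepsilon$-private.
If pollster $j$ asks for a randomized response about $Z_j$ and receives share $a_j$, then
\[
\frac{a_j\tau}6\le\Pr(y_j=Z_j)-\frac1k=\E\Big[\pi_j(y_j)-\frac1k\Big]\le s_j.
\]
Lemma~\ref{lem:post} then forces $L(a/72)\le1$, so Lemma~\ref{lem:share} is optimal up to a universal constant.

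\section{Robustness applications}\label{sec:app}

A problem consists of instances $\theta$, each with a target $x(\theta)$ in a metric space $(\cM,d)$, and a set of queries.
Query $q$ returns a fresh sample from a distribution $P_{\theta,q}$.
A randomized algorithm makes $N$ queries, each of which may depend on earlier answers, and outputs $\hat x\in\cM$.
Its error is $d(\hat x,x(\theta))$.

The adversary knows $\theta$ and the algorithm, and may be randomized.
It sees each query and its genuine answer, and may replace that answer before delivery.
At \emph{level} $\alpha$ it makes at most $\alpha N$ replacements.
An algorithm \emph{tolerates $t$ at error $r$} if, for every instance and every adversary of level $t$, its error is at most $r$ with probability at least $3/4$.

In an \emph{$\varepsilon$-private problem}, $\theta$ is a distribution of secrets, and a query is any $\varepsilon$-private channel, applied to the secret of a new user.
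This is the sequentially interactive model of local privacy.
We take the output alphabets of each algorithm to be of bounded size.

Like~\cite{JOR22}, we consider the accuracy achievable with enough data.
A \emph{$(\beta,r)$-algorithm} can be run with any large number $n$ of queries, and its worst-case probability of erring by more than $r$ at level $\beta$ tends to zero as $n\to\infty$.
For $j=1,\dots,K$, let $A_j$ be a $(\beta_j,r_j)$-algorithm, where $r_1\ge\dots\ge r_K$, and let $t_1\ge\dots\ge t_K>0$.

We reconcile their outputs $x_1,\dots,x_K$ with the AirTag estimator~\cite[Lemma 1]{JOR22}.
It returns a point $\hat x$ common to the longest possible initial sequence of the closed balls $B(x_j,r_j)$.
If $d(x_i,x)\le r_i$ for all $i\le j$, then $\hat x\in B(x_j,r_j)$, and so $d(\hat x,x)\le2r_j$.
By the union bound, it therefore suffices to run the algorithms so that each $A_j$ fails with probability at most $1/(4K)$ at overall level $t_j$.

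\begin{Lemma}\label{lem:split}
If $\sum_jt_j/\beta_j<1$, then one algorithm tolerates $t_j$ at error $2r_j$ for all $j$.
\end{Lemma}
\begin{proof}
Run the algorithms in turn, giving $n_j=\lceil Nt_j/\beta_j\rceil$ queries to $A_j$, and ignore any remaining queries.
This is possible for large $N$.
At level $t_j$, algorithm $A_j$ sees at most $t_jN\le\beta_jn_j$ replacements.
\end{proof}

In private problems, the algorithms can instead act as the pollsters.

\begin{Theorem}\label{thm:merge}
In an $\varepsilon$-private problem, let $a_j=1200\,t_j/\beta_j$.
If $L(a)\le1$, then one $\varepsilon$-private algorithm tolerates $t_j$ at error $2r_j$ for all $j$.
It is non-interactive if all the $A_j$ are.
\end{Theorem}
\begin{proof}
Run each $A_j$ with $n$ queries, and divide $N=nB$ users into $n$ blocks of size $B$.
In round $i$, every $A_j$ proposes its $i$th channel $Q_j$.
All users of block $i$ answer the joint channel of Lemma~\ref{lem:share}.
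For each $j$, let $\hat\mu$ be the empirical distribution of the $j$th coordinates received.
Choose a distribution $\hat P$ that minimizes $\TV(\lambda_j\hat P+(1-\lambda_j)\nu_j,\hat\mu)$, and give $A_j$ one sample from $\hat P$ as its answer.
This algorithm is $\varepsilon$-private and introduces no interaction.

Fix $j$ and an adversary of level $t_j$.
In round $i$, let $P=P_{\theta,Q_j}$.
The genuine $j$th coordinates are independent samples from $\mu=\lambda_jP+(1-\lambda_j)\nu_j$.
Let $\gamma_i$ be the fraction of the block that was replaced, and let $e_i$ be the TV distance from $\mu$ to the genuine empirical distribution.
By the choice of $\hat P$ and the triangle inequality,
\[
p_i:=\TV(\hat P,P)\le\frac{2\,\TV(\hat\mu,\mu)}{\lambda_j}\le\frac{2(\gamma_i+e_i)}{\lambda_j}.
\]
If the alphabets of $A_1,\dots,A_K$ have size at most $M$, then $B=\cO((M+\log(n/\delta))/t_K^2)$ makes all $e_i\le t_K$ with probability $1-\delta$, by Hoeffding's inequality and a union bound over subsets.
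Since $\sum_i\gamma_i\le t_jn$, in that event
\[
\sum_ip_i\le\frac{4t_jn}{\lambda_j}\le\frac{384\,t_jn}{a_j}\le\frac{\beta_jn}3.
\]

We now view everything outside $A_j$ as an adversary for $A_j$.
It knows $\theta$, so it can simulate the users, the original adversary, and the other algorithms.
On the $i$th query it computes $\hat P$, and converts the genuine answer, distributed as $P$, into a sample from $\hat P$ by a maximal coupling.
This reproduces the distribution of the run above.
The indicator $\xi_i$ of a replacement has conditional mean $p_i$, so $\exp\sum_{i\le l}(\xi_i-(e-1)p_i)$ is a supermartingale in $l$.
Hence
\[
\Pr\Big(\sum_i\xi_i>\beta_jn\ \text{ and }\ \sum_ip_i\le\beta_jn/3\Big)\le e^{-\beta_jn/3}.
\]
Limiting this adversary to $\beta_jn$ replacements therefore changes the run with probability at most $\delta+e^{-\beta_jn/3}$.
The limited adversary has level $\beta_j$.
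For $\delta=1/(8K)$ and large $n$, algorithm $A_j$ thus fails with probability at most $1/(4K)$.
\end{proof}

The matching lower bounds apply to all algorithms, with any number of queries.
They use an online version of the coupling attack of~\cite{ASZ21}.
Fix an algorithm and a reference instance $\theta_0$.
Let $q$ be a uniformly chosen query from an uncorrupted run on $\theta_0$, and define the cost of \emph{hiding} $\theta$ as
\[
c(\theta):=\E\,\TV(P_{\theta,q},P_{\theta_0,q}).
\]

\begin{Lemma}\label{lem:hide}
If the algorithm tolerates $t$ at error $r$, and $d(x(\theta_+),x(\theta_-))>2r$, then $t\le2c(\theta_+)+2c(\theta_-)$.
\end{Lemma}
\begin{proof}
Assume $t>0$.
On instance $\theta_\pm$, let the adversary convert each answer into one from $\theta_0$ by a maximal coupling.
The run is then distributed as an uncorrupted run on $\theta_0$, and the expected number of replacements is $Nc(\theta_\pm)$.
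By Markov's inequality, limiting them to $tN$ changes the run with probability at most $c(\theta_\pm)/t$.
No output is within $r$ of both targets, so adding the two success probabilities gives $3/2\le1+(c(\theta_+)+c(\theta_-))/t$.
\end{proof}

In the next three theorems, an algorithm \emph{tolerates $(t_j)$} if it tolerates $t_j$ at error $2^{-j}$ for each $j$ in some finite set of integers $j\ge6$.
Sums and loads range over that set, and implied constants are universal.

\paragraph{Optimization from function values.}
An instance is a differentiable $F:\reals\to\reals$ with $1\le\frac{F'(z)-F'(z')}{z-z'}\le2$ for all $z\ne z'$, whose minimizer $x$ lies in $\cM=[-1,1]$.
Query $z$ returns $F(z)$ plus standard Gaussian noise, as in~\cite{KW52}, and the error is $|\hat x-x|$.

\begin{Theorem}\label{thm:opt}
For each $j\ge1$ there is a $(\beta_j,2^{-j})$-algorithm with $\beta_j=4^{-j}/100$.
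Every algorithm that tolerates $(t_j)$ has $\sum_jt_j/\beta_j=\cO(1)$.
\end{Theorem}
\begin{proof}
Start at $z=0$.
Stage $i=0,\dots,j-1$ begins with $|z-x|\le r:=2^{-i}$.
Query each of $z\pm r/2$ exactly $\lfloor4^{i-j}n\rfloor$ times and take the two medians.
All stages together use fewer than $n$ queries.
For large $n$, at most a fraction $r^2/50$ of either sample is replaced.
The noise falls in $[0,r^2/16]$ with probability at least $r^2/48$, and likewise in $[-r^2/16,0]$.
So with probability tending to one, both medians err by at most $r^2/16$.
The exact difference quotient is within $r/8$ of $F'(z)$, hence the estimated quotient $G$ is within $r/4$.
Since $F'(z)$ lies between $z-x$ and $2(z-x)$, the next point $z-\frac23G$ is within $r/3+r/6=r/2$ of $x$.
Output the last point, projected onto $[-1,1]$.

For the lower bound, the reference instance is $F_0(z)=\frac34z^2$.
Let $\psi(z)=\frac18z(1-|z|)_+^2$.
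Its derivative is $\frac12$-Lipschitz, and $\psi'(0)=\frac18$.
With $\rho_j=2^{5-j}$, consider
\[
F_\pm(z)=F_0(z)\pm\rho_j^2\,\psi(z/\rho_j).
\]
Since $F_\pm'(0)=\pm\rho_j/8$, these are instances whose minimizers lie on opposite sides of zero, each at distance between $\rho_j/16$ and $\rho_j/8$ from it.
They are therefore more than $2\cdot2^{-j}$ apart.
The TV distance between unit-variance Gaussians is at most half the distance between their means, so
$c(F_\pm)\le\frac{\rho_j}{16}\E[|q|\mathbf 1\{|q|<\rho_j\}]$.
By Lemma~\ref{lem:hide} and a geometric series,
\[
\sum_j\frac{t_j}{\rho_j^2}\le\frac14\,\E\sum_{j:\,\rho_j>|q|}\frac{|q|}{\rho_j}\le\frac12.
\qedhere
\]
\end{proof}

\paragraph{Private density estimation.}
Let $\varepsilon\le1$.
The secrets are drawn from a 1-Lipschitz density on $[0,1]$, which is to be estimated in TV distance.

\begin{Theorem}\label{thm:dens}
For each $j\ge1$ there is a non-interactive $(\beta_j,2^{-j})$-algorithm with $\beta_j=\tau2^{-3j/2}/10$.
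Every algorithm that tolerates $(t_j)$ has $\sum_j(t_j/\beta_j)^2=\cO(1)$.
\end{Theorem}
\begin{proof}
We use random signs, as in~\cite{CSU21}.
Cut $[0,1]$ into $b=2^j$ equal bins.
Let $H$ be a family of $\cO(b^2)$ vectors in $\{\pm1\}^b$ whose coordinates are unbiased and 4-wise independent~\cite{ABI86}.
A user in bin $i$ reports $y\in H$ with probability $(1+\tau y_i)/|H|$, which is $\varepsilon$-private.
For uniform $y\in H$ we have $\E\langle y,v\rangle^2=\|v\|_2^2$ and $\E\langle y,v\rangle^4\le3\|v\|_2^4$, so H\"older's inequality gives $\E|\langle y,v\rangle|\ge\|v\|_2/\sqrt3$.
Bin probabilities $p$ and $p'$ therefore induce report distributions at TV distance
\[
\frac\tau2\,\E|\langle y,p-p'\rangle|\ge\frac{\tau\,\TV(p,p')}{\sqrt{3b}}.
\]
With probability tending to one, the received empirical distribution is within $2\beta_j$ of the genuine report distribution.
The bin probabilities that fit it best then err by at most $4\beta_j\sqrt{3b}/\tau<0.7/b$.
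Replacing the density by its histogram adds at most $1/(4b)$.

For the lower bound, the reference instance is uniform.
For an integer $\ell\ge1$, the two densities $1\pm\cos(2\pi\ell z)/(2\pi\ell)$ are 1-Lipschitz and $1/(\pi^2\ell)$ apart.
Given a private channel $Q$, let $\nu$ be its output distribution under the reference instance, and let
\[
\phi_\ell(y):=\int_0^1\Big(\frac{Q(y|z)}{\nu(y)}-1\Big)\cos(2\pi\ell z)\,dz.
\]
The term in parentheses has magnitude at most $e^\varepsilon-1\le2\varepsilon$, so Bessel's inequality gives $\sum_\ell\phi_\ell(y)^2\le2\varepsilon^2$.
Either density induces an output distribution at TV distance $\E_\nu|\phi_\ell|/(4\pi\ell)$ from $\nu$.
They thus have the same hiding cost $c_\ell$, and by Jensen's inequality
\[
\sum_\ell(4\pi\ell c_\ell)^2\le2\varepsilon^2.
\]
For each of the $2^{j-6}$ frequencies $2^{j-6}<\ell\le2^{j-5}$, the two densities are more than $2\cdot2^{-j}$ apart, so Lemma~\ref{lem:hide} gives $t_j\le4c_\ell$.
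These frequency ranges are disjoint, hence $\sum_j8^jt_j^2=\cO(\varepsilon^2)$.
The claim follows since $\tau\ge\varepsilon/3$.
\end{proof}

\paragraph{Every privacy level.}
The last problem is designed to show that Theorem~\ref{thm:merge} is tight for all $\varepsilon$.
With $k$ as in Lemma~\ref{lem:post}, a secret in $[k]^K$ has independent coordinates, whose distributions satisfy $\TV(p_i,U)\le4^{-i}$.
The target is $(p_1,\dots,p_K)$, and the metric is $\max_i2^i\,\TV(p_i,p_i')$.
Here $j$ is at most $K$.

\begin{Theorem}\label{thm:all}
For each $j$ there is a non-interactive $(\beta_j,2^{-j})$-algorithm with $\beta_j=\tau4^{-j}/24$.
Every algorithm that tolerates $(t_j)$ has $L\big((t_j/\beta_j)_j\big)=\cO(1)$.
\end{Theorem}
\begin{proof}
For $i>j$, estimate $p_i$ by $U$.
For $i\le j$, ask $\lfloor2^{i-j-1}n\rfloor$ users for a randomized response about coordinate $i$.
With probability tending to one, their received empirical distribution is within $2^{j-i+2}\beta_j$ of the genuine report distribution.
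Randomized response multiplies TV distances by at least $\tau/3$, so the best-fitting estimate of $p_i$ errs by at most $24\cdot2^{j-i}\beta_j/\tau=2^{-i-j}$.

For the lower bound, the reference instance is uniform.
Choose $\sigma\in\{\pm1\}^k$ uniformly subject to $\sigma_{2l}=-\sigma_{2l-1}$.
Let $\theta_\pm$ have $p_i=(1\pm4^{-i}\sigma)/k$ and all other coordinates uniform.
Their targets are $2^{-i}$ apart.
In the notation of Lemma~\ref{lem:post}, every channel $Q$ has
\[
\TV(P_{\theta_\pm,Q},P_{\theta_0,Q})=\tfrac12\,4^{-i}\,\E|\langle\sigma,\pi_i-U\rangle|.
\]
Since $\E_\sigma\langle\sigma,v\rangle^2\le2\|v\|_2^2$, the average of this over $\sigma$ is at most $4^{-i}s_i$.
Let $\bar s$ be the expectation of $s$ over the random query $q$.
Applying Lemma~\ref{lem:hide} with $i=j-2$ and averaging over $\sigma$ gives $t_j\le4^{3-j}\bar s_{j-2}$, namely $t_j/\beta_j\le1536\,\bar s_{j-2}/\tau$.
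By Lemma~\ref{lem:post} and convexity, $L(\bar s/\tau)\le12$.
\end{proof}

Allowing error $C2^{-j}$ in these theorems shifts the index by $\lceil\log_2C\rceil$.
This discards that many initial levels and changes only the constants.
In particular, let $t_j=\beta_j/\kappa$ for $j=1,\dots,K$, with $K$ large and any fixed factor allowed in the error.
For arbitrary queries, the worst-case price $\kappa$ is $\Theta(K)$.
For private problems it is, up to constants, the solution of $K\log(1+m/\kappa)=\kappa\log m$.
This is $\Theta(\sqrt K)$ for $\varepsilon\le1$, it is $\Theta(\sqrt{Ke^\varepsilon/\varepsilon})$ when $\varepsilon\ge1$ and $K\ge\varepsilon e^\varepsilon$, and it is $\Theta(K)$ when $e^\varepsilon\ge K^2$.

It remains to derive the integral tests.
Call a non-decreasing $g:(0,1]\to(0,1]$ \emph{attainable} if there is a constant $C$ such that, for every $\eta>0$, one algorithm tolerates every $\alpha\in(0,1]$ at error $C\max\{g(\alpha),\eta\}$.
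The guarantee of~\cite{JOR22} has the same arbitrarily small floor.

\begin{Corollary}
In the optimization problem, $g$ is attainable if and only if $\int_0^1g(\alpha)^{-2}d\alpha<\infty$.
In the density problem with fixed $\varepsilon\le1$, it is attainable if and only if $\int_0^1\alpha\,g(\alpha)^{-3}d\alpha<\infty$.
\end{Corollary}
\begin{proof}
Let $t_j:=\sup\{\alpha:g(\alpha)\le2^{-j}\}$, or zero if there is no such $\alpha$.
For fixed $v,w>0$,
\[
\sum_{j\ge0}2^{wj}t_j^v=\int_0^1v\alpha^{v-1}\sum_{j\ge0:\,2^j\le1/g(\alpha)}2^{wj}\,d\alpha,
\]
and the inner sum is $\Theta(g(\alpha)^{-w})$.
Taking $(v,w)=(1,2)$ and $(2,3)$, the two integrals converge exactly when $\sum_jt_j/\beta_j$ and $\sum_j(t_j/\beta_j)^2$ do, respectively.

If the series converges, its tail from some $j_0$ satisfies the condition of Lemma~\ref{lem:split} or Theorem~\ref{thm:merge}.
Given $\eta$, choose $j_1\ge j_0$ with $2^{-j_1}\le\eta$, and combine the levels $j_0\le j\le j_1$ that have $t_j>0$.
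If $g(\alpha)\le2^{-j_0}$, take the largest $j\le j_1$ with $g(\alpha)\le2^{-j}$.
Then $\alpha\le t_j$, so the algorithm tolerates $\alpha$ at error $2\cdot2^{-j}\le4\max\{g(\alpha),\eta\}$.
Otherwise the error is at most the diameter of $\cM$, which is at most $2\le2^{j_0+1}g(\alpha)$.

Conversely, let $g$ be attainable with $C\le2^l$, for an integer $l\ge0$.
The algorithm for $\eta=2^{-j_1}$ tolerates $t_j/2$ at error $2^{l-j}$ whenever $j\le j_1$ and $t_j>0$.
Theorem~\ref{thm:opt} or~\ref{thm:dens} then bounds the partial sums of the series independently of $j_1$.
\end{proof}

\section{Extensions and limitations}\label{sec:lim}

The price is paid entirely during collection.
The hiding costs depend only on the queries, so all the lower bounds remain valid if the level is revealed after the last answer arrives.

They do rely on the adversary choosing which answers to corrupt.
If each answer is corruptible independently with probability $\alpha$, then in an equal split every run sees a level close to $\alpha$, and AirTag again loses only a constant factor.

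Nor does every problem with chosen queries pay.
Suppose that in the optimization problem, query $z$ returns $F'(z)$ plus Gaussian noise.
Use $\lceil1/\eta\rceil$ large blocks of equal size.
In block $i$, query $z_i$, take the median $G_i$, and let $z_{i+1}$ be the projection of $z_i-\frac23G_i$ onto $[-1,1]$.
If a fraction $\gamma_i$ of the block is replaced, then with high probability, for all $i$,
\[
|z_{i+1}-x|\le\tfrac13|z_i-x|+\cO(\gamma_i+\eta).
\]
This follows from the median's accuracy when $\gamma_i\le1/4$, and from the projection otherwise.
Summing over $i$ shows that the average iterate has error $\cO(\alpha+\eta)$.
Here gradients avoid the logarithm that function values must pay.
We do not have a general criterion for which problems behave this way.

We have not optimized constants or sample sizes.
Theorem~\ref{thm:merge} spends $\cO((M+\log(nK))/t_K^2)$ users on each simulated answer, and the smallest possible overhead is open.
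The joint channel itself is easy to sample.
Draw $y_j\sim\nu_j$ and bits $h_j$ with means $u_j(y_j|z)$, independently over $j$, and accept with probability $e^{-\varepsilon}(1+(e^\varepsilon-1)W(h))$.
This takes at most $e^\varepsilon$ attempts on average.

Finally, our private model has pure privacy and hears from each user once.
The results do not address approximate privacy, or protocols that return to the same user several times.

\end{document}
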